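# A Short Proof of ReLU Feature Quantization, and Counterexamples to Its Strongest Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Small initial weights are believed to steer neural networks towards simple functions. An influential version of this belief is the main theorem of Maennel, Bousquet and Gelly [2018]: as the initialization tends to zero, a trained ReLU network with one hidden layer tends to a member of an explicit finite list of functions, determined by the data alone.

That theorem cannot be proved at full strength, because it is false. Two training points on a line already admit no finite list. On an open set of data, the proposed list misses the trained function for an open set of initializations.

We then give short proofs of two weaker statements. For every dataset, the directions of the weights are quantized during the initial phase. This follows from one energy inequality. For generic data and with early stopping, a wide network converges with high probability to one function, which does not depend on the width.

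## 1 Introduction

An over-parametrized network can fit its training data in many ways, and we would like to know which one Gradient Descent selects. For one hidden ReLU layer and infinitesimal initial weights, Maennel, Bousquet and Gelly [2018] (MBG below) proposed an answer in two parts:

i) While the network is still small, its weight vectors gather at finitely many directions.

ii) Consequently, the fully trained function is one of finitely many functions $f_{\mathcal J}$.

Statement ii) is their Theorem 1. They describe the passage from i) to ii) as informal. We show that it cannot be completed, so **this paper does not prove their theorem as stated**. We disprove it (Theorems 1 and 2), give a short proof of a precise form of i) (Theorem 3), and prove a version of ii) with early stopping (Theorem 4).

The simplification in Theorem 3 comes from working directly with the true trajectory. An energy inequality shows that each normalized neuron moves slowly most of the time, and a slow neuron has to be close to a critical configuration. We never compare with a limiting flow, so we need neither uniqueness of solutions nor a stability analysis of activation patterns.

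**Related work:** The function $G$ below, its use as a Lyapunov function, and the polar coordinates are due to MBG. The closest rigorous version of i) is by Boursier and Flammarion [2025]. They assume generic data, and either no saddle points or a further condition on the neurons. Unlike us, they also treat leaky ReLUs and obtain a polynomial alignment rate at a prescribed time. Kumar and Haupt [2024] treat general two-homogeneous networks, using o-minimal structures and assuming that a limiting flow is unique. Our $\Phi$ is their correlation function for one neuron.

Results like Theorem 4 were proved by Lyu et al. [2021] for separable data, by Tsoy and Konstantinov [2024] for a smoothed ReLU, and by Kumar and Haupt [2025] for networks with locally Lipschitz gradients. The idea of comparing with one escaping trajectory comes from this line of work and from Li et al. [2021]. We use the exact ReLU and allow the escape direction to lie on a kink.

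For orthogonal inputs the whole trajectory is understood (Boursier et al. [2022], Town et al. [2026]). Chistikov et al. [2023] and Tsikouras et al. [2026] show that the initialization determines the relative sizes of neurons with a common direction. Theorem 1 uses the same effect across different directions, where it changes the function. We know of no earlier published refutation of ii).

## 2 General set up

The training data are $(x_k,y_k)\in\mathbb R^d\times\mathbb R$ for $k=1,\dots,K$, with $d\ge2$. A network $\theta$ consists of neurons $\theta_i=(w_i,a_i)\in\mathbb R^d\times\mathbb R$. With $\rho(t)=\max(0,t)$, its function and loss are

$$f(x)=\sum_{i=1}^n a_i\,\rho(\langle w_i,x\rangle),\qquad L=\sum_k\ell(f(x_k),y_k).$$

We assume that $\ell\ge0$ and that its derivative $\ell'$ in the first argument is Lipschitz. This covers the square loss $\frac12(\hat y-y)^2$ and the cross entropy. Put $e_k=-\ell'(f(x_k),y_k)$ and $E_k=-\ell'(0,y_k)$.

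A *solution* of continuous Gradient Descent is a locally absolutely continuous curve such that, for almost every time,

$$\dot w_i=a_i\vec d_i,\qquad \dot a_i=\langle w_i,\vec d_i\rangle,\qquad \vec d_i=\sum_k\eta_{ik}e_kx_k. \tag{1}$$

Here $\eta_{ik}=1$ if $\langle w_i,x_k\rangle>0$ (the point $x_k$ is *active*), $\eta_{ik}=0$ if $\langle w_i,x_k\rangle<0$, and $\eta_{ik}\in[0,1]$ otherwise. This allows sliding along the hyperplanes $x_k^\perp$.

The right side of (1) is upper semicontinuous with compact convex values. Such an inclusion has local solutions, and locally uniform limits of its Euler polygons are solutions (Aubin and Cellina [1984], Chapter 2). Here the Euler polygons are the Gradient Descent iterates. By Lemma 1 below, solutions extend to all times. Our results hold for **every** solution.

We initialize at $\theta(0)=\lambda v$, with all $v_i\ne0$, and let $\lambda\to0$. The *trained function* is the pointwise limit of $f$ as $t\to\infty$, when it exists.

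Write $u_i=w_i/|w_i|$ and $s_i=\operatorname{sign}a_i$. A neuron is *balanced* if $|a_i|=|w_i|$, and its *mass* is then $m_i=a_i^2$. MBG state their theorem for general weights and argue with balanced ones. Our counterexamples cover both cases.

## 3 First observations

This section only motivates the results.

### 3.1 Equal growth rates preserve the initialization

Take the inputs $\pm\sqrt3$ on a line, with a bias coordinate and the square loss:

$$x_1=(\sqrt3,1),\qquad x_2=(-\sqrt3,1),\qquad y_1=y_2=1. \tag{2}$$

The vectors $x_1$, $x_2$ and $x_0:=x_1+x_2$ all have length 2. Neurons pointing along them grow equally fast, so their initial proportions survive the limit $\lambda\to0$. For $0<\alpha<1$ this leads to the interpolating functions

$$f_\alpha(x)=\frac\alpha2\,\rho(\langle x_0,x\rangle)+\frac{1-\alpha}4\Big(\rho(\langle x_1,x\rangle)+\rho(\langle x_2,x\rangle)\Big).$$

They are all different, since $f_\alpha(0,1)=(1+\alpha)/2$.

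### 3.2 Neurons can become useful later

If all labels are positive, only positive output weights grow exponentially at first. They produce a convex function. If this function overshoots a label, a neuron with negative output weight can start to grow, although the first phase gave no sign of it.

### 3.3 Limit directions need not be extrema

Let $x_1,x_2$ be orthonormal with labels 1. A positive balanced neuron that starts with $\langle w,x_1\rangle>0>\langle w,x_2\rangle$ turns towards $x_1$. This is not a local extremum of the function $G$ defined next, so a statement for all data has to allow more general critical directions.

## 4 Main results

(The proofs are in Sections 6 and 7.)

### 4.1 Definitions

**Definition (sectors).** For $\sigma\in\{-1,0,1\}^K$, the sector $S_\sigma$ consists of the $w$ with $\operatorname{sign}\langle w,x_k\rangle=\sigma_k$ for all $k$. We consider only nonempty sectors. Let $\pi_\sigma$ be the orthogonal projection onto $\{x_k:\sigma_k=0\}^\perp$, and put

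$$D_\sigma=\pi_\sigma\sum_{\sigma_k=1}E_kx_k,\qquad \mathcal D_\sigma=\Big\{\sum_{\sigma_k=1}E_kx_k+\sum_{\sigma_k=0}\eta_kE_kx_k:\ \eta_k\in[0,1]\Big\}.$$

The sector is *flat* if $D_\sigma=0$, for example if it has no active point. MBG print $D_\sigma$ with the opposite sign; ours is the sign that their update rule requires.

**Definition ($G$, extremal and critical directions).** Let $G(w)=\sum_kE_k\rho(\langle w,x_k\rangle)$. On $S_\sigma$ this equals $\langle w,D_\sigma\rangle$. A unit vector $u\in S_\sigma$ is *extremal* if it is a strict local maximum or minimum of $G$ on the unit sphere $\mathbb S$. It is *critical* if $\mathcal D_\sigma$ contains a nonzero multiple of $u$. The latter notion is that of Boursier and Flammarion [2025].

Applying $\pi_\sigma$ shows that this multiple is $D_\sigma$. A sector with an active point cannot contain both $\pm D_\sigma$. So each sector has at most one critical direction.

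**Definition ($f_{\mathcal J}$).** Let $\mathcal J$ be a set of sectors with extremal directions. For each $\sigma\in\mathcal J$, choose the sign $\tau_\sigma$ with $\tau_\sigma D_\sigma\in S_\sigma$ and initialize one neuron at $\lambda\tau_\sigma(D_\sigma,|D_\sigma|)$. Then $f_{\mathcal J}$ is the limit of the trained function as $\lambda\to0$.

### 4.2 Theorems

The statement under examination is the following.

**Claim (MBG, Theorem 1).** *For given data, any width and almost every $v$, the trained function converges to some $f_{\mathcal J}$ as $\lambda\to0$.*

It fails even if the $f_{\mathcal J}$ are replaced by any other finite list.

**Theorem 1.** *Take the data (2), the square loss and $n\ge3$. For every $\alpha\in(0,1)$ and $\delta>0$ there is an open set of $v$, containing balanced points, on which the trained function exists for all small $\lambda$ and satisfies $|f(x)-f_\alpha(x)|\le\delta|x|$ for all $x$.*

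*Hence no finite set of functions contains the limit for almost every $v$, or for almost every balanced $v$.*

This example uses a tie between growth rates. Excluding a null set of data does not rescue the Claim either.

**Theorem 2.** *For the square loss there is a nonempty open set of data, with $d=2$ and $K=4$, that has the following property. For each such dataset and each $n\ge2$, there are a nonempty open set of $v$ and a nonempty relatively open set of balanced $v$ on which, for all small $\lambda$, the trained function satisfies*

$$f(x_1)\le0.1,\qquad f(x_2)\ge0.9,\qquad f(x_3)\le0.1 \tag{3}$$

*whenever it exists. No $f_{\mathcal J}$ satisfies (3).*

The quantization of directions does hold. In the next theorem, $c$ and $C$ are positive constants that depend only on the data and the loss.

**Theorem 3.** *Take any data, any width and any $v$ with $|v|\le1$. Let $0<\delta<1$ and $\lambda\le c\delta$. Then $|\theta|^2\le\lambda$ up to time $T_\lambda=c\log(1/\lambda)$, and the following hold.*

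*(a) For each neuron, and all $t\in[0,T_\lambda]$ outside a set of measure at most $C\delta^{-4}$, one of these alternatives holds:*

- *$u_i$ is within $\delta$ of a critical direction;*
- *$w_i$ lies in a flat sector;*
- *$|a_i|\le\delta|w_i|$, which is impossible for a balanced neuron.*

*(b) Suppose that every critical direction is extremal. There are $t_\delta$ and $\lambda_\delta>0$, independent of $n$ and $v$, with the following property for $\lambda<\lambda_\delta$. A balanced neuron that starts at distance at least $\delta$ from all critical directions either visits a flat sector by time $t_\delta$, or stays within $\delta$ of one strict local maximum of $s_iG$ throughout $[t_\delta,T_\lambda]$.*

Part (b) is the analogue of Lemma 5 of MBG. Section 3.3 shows that it needs some hypothesis on $G$.

For a statement about functions, we stop a balanced network when its total mass $M=\sum_i m_i$ first reaches a fixed value $r$. We use the following condition.

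**(H)** $|G|$ has a unique maximizer $u^*$ on $\mathbb S$, and with $s^*=\operatorname{sign}G(u^*)$ we have $s^*E_k<0$ whenever $\langle u^*,x_k\rangle=0$.

Let $\mu=|G(u^*)|$. Let $\mu_2<\mu$ be the largest of $0$ and the values of $|G|$ at critical directions other than $u^*$.

**Theorem 4.** *Assume (H). There are $r_0>0$ and unit vectors $u^r$ for $0<r\le r_0$, depending only on the data and the loss, with the following property. Let $v$ be balanced, of any width, with $s_jG(u_j)>\mu_2$ for at least one neuron. Then the function stopped at mass $r$ converges locally uniformly to $s^*r\rho(\langle u^r,\cdot\rangle)$ as $\lambda\to0$.*

*For the square loss, (H) holds for almost every dataset.*

If the signs and directions are independent and uniform, the condition on $v$ fails with probability exponentially small in $n$. The theorem also applies to the network defining $f_{\mathcal J}$ whenever $\mathcal J$ contains the sector of $u^*$. With early stopping, the large network and this replacement therefore have the same limit.

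## 5 Conclusions

Small initialization quantizes the directions of the neurons for every dataset. For generic data and wide networks, it also determines the function up to a fixed positive mass. It does not confine the fully trained function to finitely many possibilities.

Theorem 1 excludes every finite list for special data, and Theorem 2 excludes the list of MBG for an open set of data. We leave open whether some larger finite list works for almost all data.

## 6 Appendix A: Proof of Theorems 1 and 2

### 6.1 Chain rule and invariants

Statements about time derivatives are meant almost everywhere. An absolutely continuous real function has derivative zero almost everywhere on any given level set. This gives the standard chain rule

$$\frac{d}{dt}\rho(\langle w_i,x_k\rangle)=\eta_{ik}\langle\dot w_i,x_k\rangle, \tag{4}$$

whatever value $\eta_{ik}$ takes at the kink. Substituting (1) gives $\dot L=-|\dot\theta|^2$. From (1) we also read off $a_i\dot a_i=\langle w_i,\dot w_i\rangle$ and $|\dot\theta_i|\le|\vec d_i||\theta_i|$. With Grönwall's inequality, this proves:

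**Lemma 1.** *The loss does not increase, and $\int_0^\infty|\dot\theta|^2dt<\infty$. Each $a_i^2-|w_i|^2$ is constant, and a nonzero neuron never vanishes. In particular, a neuron with $|a_i|\ge|w_i|$ keeps its sign.*

### 6.2 A continuum of functions

First let $n=3$. Let $\theta^\alpha$ consist of positive balanced neurons $j=0,1,2$ with directions $x_j/2$ and masses $\alpha,\frac{1-\alpha}2,\frac{1-\alpha}2$. It represents $f_\alpha$ and has zero loss. Constants in this subsection may depend on $\alpha$.

We have $\langle x_1,x_2\rangle=-2$ and $\langle x_0,x_1\rangle=\langle x_0,x_2\rangle=2$. So on a small closed ball $B$ around $\theta^\alpha$, and on its positive multiples, neuron 0 is active on both points and neuron $k$ only on $x_k$, with no point at a kink. There $f(x_k)=\frac12\langle\theta,Q_k\theta\rangle$ for fixed symmetric matrices $Q_k$, and (1) becomes

$$\dot\theta=Q\theta-R(\theta),\qquad Q=Q_1+Q_2,\qquad R(\theta)=\sum_kf(x_k)Q_k\theta.$$

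The map $R$ is a homogeneous cubic. The matrix $Q$ sends $(w_j,a_j)$ to $(a_jx_j,\langle w_j,x_j\rangle)$. Hence $\|Q\|=2$ and $Q\theta^\alpha=R(\theta^\alpha)=2\theta^\alpha$.

*Leaving the origin.* Let $\dot r=2r(1-r^2)$ with $r(0)=\lambda$, and put $\zeta=\theta/r-\theta^\alpha$. While $\theta/r\in B$,

$$\dot\zeta=(Q-2I)\zeta-r^2\big(R(\theta^\alpha+\zeta)-R(\theta^\alpha)-2\zeta\big).$$

Since $Q-2I$ is negative semidefinite, $\frac d{dt}|\zeta|\le Cr^2|\zeta|$. Up to the time when $r$ reaches a given $r_1\in(\lambda,1)$, we have $\int r^2dt\le-\frac14\log(1-r_1^2)$. Therefore

$$|\zeta|\le(1-r_1^2)^{-C/4}\,|v-\theta^\alpha|,$$

independently of $\lambda$. Choose $r_1$ close to 1, and then $v$ close to $\theta^\alpha$. Then $\theta/r$ stays in $B$ until that time, and $\theta$ reaches any prescribed neighborhood of $\theta^\alpha$.

*Convergence.* We use the classical length estimate of Łojasiewicz and Polyak. In $B$ we have $\dot a_k=e_k\langle w_k,x_k\rangle$ for $k=1,2$, so $|\dot\theta|\ge c|e|$. Since $L=\frac12|e|^2$,

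$$\frac d{dt}|e|=-\frac{|\dot\theta|^2}{|e|}\le-c|\dot\theta|,$$

unless $e=0$, in which case the motion has stopped. The remaining path in $B$ thus has length at most $|e|/c$. This is arbitrarily small near $\theta^\alpha$. So the trajectory stays in $B$ and converges as close to $\theta^\alpha$ as we wish.

For $n>3$, give the extra neurons directions near $(0,-1)$. They have no active point, never move, and contribute $O(\lambda^2)|x|$.

Finally, given finitely many functions, choose $\alpha$ and $\delta$ so that none of their values at $(0,1)$ lies within $2\delta$ of $(1+\alpha)/2$. None of them can be the limit on the resulting open set. This proves Theorem 1. ∎

### 6.3 An open set of data

Consider data close to

$$x_1=(-1,1),\quad x_2=(0,1),\quad x_3=(1,0),\quad x_4=(0,-1),\qquad y=(0.01,\ 1,\ 0.01,\ 0.01)$$

that also satisfy $\langle x_2,x_3\rangle<0$ and $\langle x_4,x_3\rangle<0$. They form a nonempty open set. Below, $o(1)$ denotes a quantity that tends to zero, uniformly in time, as the data approach the displayed values and $|\theta(0)|\to0$. Lemma 1 gives

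$$|e|^2\le1.0003+o(1). \tag{5}$$

*No $f_{\mathcal J}$ satisfies (3).* The labels are positive, so $0\le G(\tau_\sigma D_\sigma)=\tau_\sigma|D_\sigma|^2$. All output weights in the network defining $f_{\mathcal J}$ are therefore nonnegative, and they remain so. Thus $f_{\mathcal J}$ is convex and positively homogeneous. As $x_2=px_1+qx_3$ with $p,q\in(0,2)$, the first and last inequalities in (3) force $f_{\mathcal J}(x_2)\le0.4$. With the sign of $D_\sigma$ as printed in MBG, we get $f_{\mathcal J}\le0$, which also excludes (3).

*The initialization.* Let the first neuron satisfy $\langle w_1,x_2\rangle>0$ and $a_1\ge|w_1|$. The last inequality persists by Lemma 1. We will keep all other neurons in the open cone

$$N=\{w:\ \langle w,x_1\rangle<0,\ \langle w,x_2\rangle<0,\ \langle w,x_3\rangle>|w|/2\},$$

which contains $x_3$. There are two cases.

- **Unbalanced case.** Take $a_1>|w_1|$, and $v_i$ close to $(x_3,0)$ for $i\ge2$. In the open sector containing $x_3$, only $x_3$ is active, so the component of $w_i$ orthogonal to $x_3$ is constant. Also $|w_i|^2\ge|w_i(0)|^2-a_i(0)^2>0$. The angle between $w_i$ and $x_3$ therefore stays as small as we wish. So $w_i$ never leaves this sector or $N$.
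- **Balanced case.** Take $a_1=|w_1|$. For $i\ge2$ take $a_i=-|w_i|$, with $w_i$ in the interior of
$$P=\{w=px_3+qx_4:\ p,q\ge0,\ \langle w,x_4\rangle\le0\}.$$
This interior is nonempty because $\langle x_3,x_4\rangle<0$. In $P$ we have $q=o(1)p$, and both $x_3$ and $x_4$ have negative products with $x_1$ and $x_2$. Hence $P\setminus\{0\}\subset N$.

*These positions persist.* Let $T$ be the first time at which $\langle w_1,x_2\rangle=0$ or some $w_i$ with $i\ge2$ leaves $N$. Before $T$, only the first neuron contributes to $f(x_1)$ and $f(x_2)$.

If $f(x_2)\le0.01$, then $e_2\ge0.99-o(1)$, and (5) gives $e_1^2+e_3^2+e_4^2\le0.0202+o(1)$. Hence $\langle\vec d_1,x_2\rangle\ge0.99-|e_1|-|e_4|-o(1)>0$. In other words,

$$\langle w_1,x_2\rangle\ \text{ increases whenever }\ f(x_2)=a_1\langle w_1,x_2\rangle\le0.01. \tag{6}$$

So this product cannot vanish at $T$.

Next write $x_4=-px_2+\beta x_1$, where $p=1+o(1)$ and $\beta=o(1)$. Taking the product with $x_3$ shows that $\beta>0$. The neurons $i\ge2$ contribute at most zero at $x_4$, so

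$$f(x_4)\le a_1\rho(\langle w_1,x_4\rangle)\le\beta f(x_1)=o(1). \tag{7}$$

Thus $e_4\ge0.01-o(1)$. In the balanced case, whenever $i\ge2$ and $\langle w_i,x_4\rangle>0$, we get

$$\langle\dot w_i,x_4\rangle=a_i\big(e_4|x_4|^2+e_3\langle x_3,x_4\rangle\big)<0.$$

Hence $\langle w_i,x_4\rangle\le0$ persists. The coefficient $q$ of $w_i$ cannot reach zero either, since $\dot w_i$ is parallel to $x_3$ near the ray through $x_3$. So $w_i$ stays in $P\setminus\{0\}$.

In both cases $T=\infty$. The neurons $i\ge2$ contribute nothing at $x_4$, so (7) gives $e_4=0.01+o(1)$.

*The trained function.* Suppose that it exists, and from now on let $f$ and $e$ denote the limits as $t\to\infty$.

First, $e_3\ge0$. Otherwise $\dot a_2=e_3(t)\langle w_2,x_3\rangle\le-c|w_2|$ at all late times. The norm $|w_2|$ is bounded below in the unbalanced case, and would eventually increase in the balanced case. Both contradict $\int|\dot\theta|^2<\infty$.

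Second, $a_1$ is eventually bounded below by a positive number. If $f(x_2)>0$, this follows from $a_1\langle w_1,x_2\rangle\le a_1^2|x_2|$. If $f(x_2)=0$, it follows from (6) and $a_1\ge|w_1|$.

Since $\int a_1^2|\vec d_1|^2<\infty$, we have $\vec d_1\to0$ along a sequence of times tending to infinity. Passing to a subsequence gives

$$\sum_k\eta_ke_kx_k=0,$$

where $\eta_k\in[0,1]$, $\eta_2=1$, and $\eta_1=1$ if $f(x_1)>0$. The two coordinates of this equation are

$$\eta_1e_1=\eta_3e_3+o(1),\qquad e_2=\eta_4e_4-\eta_1e_1+o(1).$$

As $e_3\ge0$, we obtain $\eta_1e_1\ge-o(1)$ and $e_2\le0.01+o(1)$. Therefore $f(x_1),f(x_3)\le0.01+o(1)$ and $f(x_2)\ge0.99-o(1)$. This gives (3) and proves Theorem 2. ∎

## 7 Appendix B: Proof of Theorems 3 and 4

Here $c$ and $C$ depend only on the data and the loss, and may change from line to line.

### 7.1 An energy inequality

Put $\varepsilon=\sum_k|e_k-E_k||x_k|$. Since $|f(x)|\le|\theta|^2|x|$, we have $\varepsilon\le C|\theta|^2$. While $|\theta|\le1$, equation (1) gives $|\dot\theta|\le C|\theta|$. So if $|\theta(0)|\le\lambda<1$, then $|\theta|^2\le\lambda$ and $\varepsilon\le C\lambda$ up to time $T_\lambda=c\log(1/\lambda)$.

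Fix a neuron and drop its index. Let $\xi=(\hat w,\hat a)=(w,a)/|(w,a)|$ and $\Phi=\hat a\,G(\hat w)$. By (1), $\dot\xi$ is the projection of $(\hat a\vec d,\langle\hat w,\vec d\rangle)$ onto $\xi^\perp$.

Put $D=\sum_k\eta_kE_kx_k$, with the same $\eta_k$ as in $\vec d$. Then $|D-\vec d|\le\varepsilon$, and the chain rule (4) gives

$$\dot\Phi=\big\langle(\hat aD,\langle\hat w,D\rangle),\ \dot\xi\big\rangle\ \ge\ |\dot\xi|^2-\varepsilon|\dot\xi|\ \ge\ \tfrac12|\dot\xi|^2-\tfrac12\varepsilon^2. \tag{8}$$

We have $|\Phi|\le C$ and $\int_0^{T_\lambda}\varepsilon^2dt\le C\lambda$. For a balanced neuron, $\Phi=\frac12sG(u)$. Integrating (8) proves:

**Lemma 2.** *Every neuron satisfies $\int_0^{T_\lambda}|\dot\xi|^2dt\le C$. For a balanced neuron, $sG(u)$ drops by at most $C\lambda$ over any subinterval of $[0,T_\lambda]$.*

### 7.2 Slow neurons are aligned

*Proof of Theorem 3(a).* Fix a small constant $c_1>0$. By Lemma 2, $|\dot\xi|\le c_1\delta^2$ outside a set of times of measure at most $Cc_1^{-2}\delta^{-4}$. Take such a slow time, let $w\in S_\sigma$, and suppose that the last two alternatives fail. Then $D_\sigma\ne0$, $w\neq0$ and $|\hat a|\ge\delta/2$.

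After discarding a null set of times, $\dot w=a\vec d$ is orthogonal to every $x_k$ with $\sigma_k=0$. Thus $\vec d=\pi_\sigma\vec d$. Since $D_\sigma=\pi_\sigma D$, we get $|\vec d-D_\sigma|\le\varepsilon$. Moreover $D\in\mathcal D_\sigma$, and the component of $\frac d{dt}\hat w$ orthogonal to $u$ is $\hat a(\vec d-\langle\vec d,u\rangle u)$. Therefore

$$\operatorname{dist}(D_\sigma,\mathcal D_\sigma)\le2\varepsilon,\qquad |D_\sigma-\langle D_\sigma,u\rangle u|\le2c_1\delta+\varepsilon.$$

By the second bound, one of the vectors $\bar u=\pm D_\sigma/|D_\sigma|$ lies within $C(c_1\delta+\lambda)$ of $u\in S_\sigma$.

The distances $\operatorname{dist}(D_\sigma,\mathcal D_\sigma)$ and $\operatorname{dist}(\bar u,S_\sigma)$ take only finitely many values, determined by the data. If $c_1$ and $\lambda/\delta$ are small enough, both must be zero, and also $|u-\bar u|<\delta$. Then $\bar u$ lies in the closure of $S_\sigma$, so its sector $\sigma'$ satisfies $D_\sigma\in\mathcal D_\sigma\subset\mathcal D_{\sigma'}$. Hence $\bar u$ is critical. ∎

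*Proof of Theorem 3(b).* Decreasing $\delta$ strengthens the statement. So assume that each critical direction $\bar u$ is the unique maximizer or minimizer of $G$ on the closed cap of radius $\delta$ around it. Choose $\gamma>0$ such that $|G-G(\bar u)|\ge2\gamma$ on the rims of these caps. Choose $\delta'<\delta$ such that $|G-G(\bar u)|\le\gamma$ on the caps of radius $\delta'$.

For small $\lambda$, Lemma 2 prevents $sG(u)$ from dropping by $\gamma$. By (a), the neuron visits a flat sector or one of the smaller caps by time $t_\delta=C\delta'^{-4}+1$.

In the latter case, the center cannot be a minimum of $sG$, since coming in from the rim would require a drop of $\gamma$. So it is a maximum. Going back to the rim would then require a drop of $\gamma$, and the neuron stays in the cap. ∎

### 7.3 Growth of a single neuron

From now on all neurons are balanced and (H) holds. Replacing $a_i$ by $-a_i$ and $\ell(\hat y,y)$ by $\ell(-\hat y,y)$ if necessary, we assume $s^*=1$. With $g(u)=\sum_ke_k\rho(\langle u,x_k\rangle)$, equation (1) reads

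$$\dot m_i=2s_ig(u_i)\,m_i,\qquad \dot u_i=s_i\big(\vec d_i-g(u_i)u_i\big), \tag{9}$$

and $|g-G|\le CM$ on $\mathbb S$.

Fix $b\in(0,1)$ such that, on the cap of radius $2b$ around $u^*$, we have $G\ge\mu/2$ and meet only those hyperplanes $x_k^\perp$ that contain $u^*$. Fix $\gamma\in(0,\mu/4)$ such that

$$sG(u)\le\mu-\gamma\quad\text{unless } s=1\text{ and }|u-u^*|<b/2. \tag{10}$$

The constant $r_0$ will be small in terms of these choices.

Consider any one-neuron solution that starts in direction $u^*$ with positive sign and mass below $r_0$. Mark its quantities by a tilde. While $G(\tilde u)>\mu-\gamma$ and $\tilde m\le2r_0$, equation (9) gives $\dot{\tilde m}\ge\mu\tilde m$. By (8), $\frac d{dt}G(\tilde u)\ge-C\tilde m^2$, and so $G(\tilde u)\ge\mu-C\tilde m^2$. For small $r_0$ this keeps $G(\tilde u)$ above $\mu-\gamma$. We have shown:

**Lemma 3.** *The mass $\tilde m$ reaches $2r_0$. Until then,*

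$$|\tilde u-u^*|<b/2,\qquad G(\tilde u)\ge\mu-C\tilde m^2,\qquad \dot{\tilde m}\ge(2\mu-C\tilde m)\tilde m\ge\mu\tilde m,\qquad \int\tilde m\,dt\le\frac{2r_0}\mu.$$

### 7.4 Comparison with a single neuron

Run an arbitrary balanced network alongside this neuron, for as long as $\tilde m\le2r_0$ and $M\le2\tilde m$. Put $\varphi_i=\min(|u_i-\tilde u|,b)$ if $s_i=1$, and $\varphi_i=b$ otherwise. We measure the difference between the networks by

$$A=\sum_im_i\varphi_i,\qquad B=|M-\tilde m|.$$

Then $|f(x)-\tilde f(x)|\le C(A+B)|x|$, and hence $|e-\tilde e|\le C(A+B)$.

Suppose first that $\varphi_i<b$. Then $\eta_{ik}$ and $\tilde\eta_k$ can differ only if $\langle u^*,x_k\rangle=0$. For such $k$ we have $e_k<0$, by (H) and the smallness of $r_0$. Convexity of $\rho$ gives $(\eta_{ik}-\tilde\eta_k)\langle u_i-\tilde u,x_k\rangle\ge0$. So the terms coming from the kinks are nonpositive, and

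$$\langle u_i-\tilde u,\ \vec d_i-\tilde{\vec d}\,\rangle\le C|e-\tilde e|\,\varphi_i.$$

Since $u_i$ and $\tilde u$ are unit vectors,

$$\langle u_i-\tilde u,\ g(u_i)u_i-\tilde g(\tilde u)\tilde u\rangle=\tfrac12\big(g(u_i)+\tilde g(\tilde u)\big)\varphi_i^2.$$

Thus $\dot\varphi_i\le-(\mu/2-Cr_0)\varphi_i+C|e-\tilde e|$, while $\dot m_i\le(2\mu+Cr_0)m_i$.

If instead $\varphi_i=b$, then $\dot\varphi_i=0$ at almost all such times, and (10) gives $\dot m_i\le(2\mu-2\gamma+Cr_0)m_i$. Summing over both kinds of neurons, we get for small $r_0$

$$\dot A\le(2\mu-\gamma)A+C\tilde m(A+B).$$

We also have $|s_ig(u_i)-\tilde g(\tilde u)|\le C\varphi_i+C|e-\tilde e|$. So (9) gives, for a constant $C_1$,

$$\dot B\le2\mu B+C_1A+C\tilde m(A+B).$$

The combination $V=B+(1+C_1/\gamma)A$ therefore satisfies $\dot V\le(2\mu+C\tilde m)V$. By Lemma 3, $\frac d{dt}(V/\tilde m)\le C\tilde m\cdot V/\tilde m$, and $V/\tilde m$ grows by at most a constant factor.

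Suppose that initially $M=\tilde m<r\le r_0$ and $A\le\omega M$, with $\omega$ small. Then $V\le C\omega\tilde m$ until $\tilde m=2r_0$, which also preserves $M\le2\tilde m$. So $M$ reaches $r$, at a time when $\tilde m=r(1+O(\omega))$. Since $\frac d{dt}\log\tilde m\ge\mu$, the two networks reach mass $r$ at times that differ by $O(\omega)$. The single neuron moves with bounded speed. This proves:

**Lemma 4.** *Suppose that a balanced network has mass $M<r\le r_0$ and satisfies $A\le\omega M$, where $A$ is measured from $u^*$ and $\omega\le c$. Compare it with any positive single neuron started at $u^*$ with the same mass. Both reach mass $r$, and their stopped functions differ by at most $C\omega|x|$.*

### 7.5 The limit function

Take two single neurons started at $u^*$ with masses $m'\le m$. When the first reaches mass $m$, it satisfies $G\ge\mu-Cm^2$. As the maximizer is unique, its direction at that time tends to $u^*$ as $m\to0$. By Lemma 4, the stopped functions are uniformly Cauchy on $\mathbb S$ as the initial mass tends to zero. Their limit has the form $r\rho(\langle u^r,\cdot\rangle)$.

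It remains to show that, for every $\omega>0$ and all small $\lambda$, the network in Theorem 4 meets the hypothesis of Lemma 4 before it is stopped. Rescaling $\lambda$, we may assume $|v|\le1$. Fix a small $\kappa>0$.

By Lemma 2, $s_jG(u_j)$ stays above $\mu_2$ by a fixed margin up to time $T_\lambda$. So neuron $j$ avoids the flat sectors, and stays away from all critical directions other than $u^*$. Theorem 3(a), with a small tolerance, brings it close to $u^*$ by a time $t_\kappa$ independent of $\lambda$. Its sign must be positive. By Lemma 2, it then satisfies $G(u_j)\ge\mu-\kappa$ on $[t_\kappa,T_\lambda]$.

Fix $t_0>t_\kappa$, and call a neuron *lagging* if $s_iG(u_i(t_0))\le\mu-4\kappa$. For small $\lambda$, Lemma 2 shows that a lagging neuron has $s_iG(u_i)\le\mu-3\kappa$ on all of $[0,t_0]$. By (9),

$$\frac{\sum_{i\text{ lagging}}m_i(t_0)}{m_j(t_0)}\le C_{\kappa,v}\,e^{-(4\kappa-C\lambda)t_0},$$

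where $C_{\kappa,v}$ depends on neither $t_0$ nor $\lambda$.

Choose $\kappa$ so small that every non-lagging neuron is positive and within $\omega/2$ of $u^*$. Then choose $t_0$ so large that the displayed ratio is at most $\omega/2$ for all small $\lambda$. At time $t_0$ we have $A\le\omega M$, and $M\le\lambda<r$ on $[0,t_0]$. Lemma 4 applies, and letting $\lambda\to0$ and then $\omega\to0$ gives the convergence in Theorem 4.

### 7.6 Generic data

For the square loss, $E_k=y_k$. For almost all data, the labels are nonzero, $G$ is not identically zero, and any $d$ or fewer inputs are linearly independent.

For fixed inputs, $\mu=\max_{s,u}s\sum_ky_k\rho(\langle u,x_k\rangle)$ is a convex function of $y$. It is therefore differentiable for almost every $y$. At such a $y$, all maximizers give the same subgradient $(s\rho(\langle u,x_k\rangle))_k\neq0$. Two different maximizers would thus share their sign and their activations. Their midpoint would have the same activations and a smaller norm, and normalizing it would give a value above $\mu$. So the maximizer is unique.

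The inputs orthogonal to $u^*$ number at most $d-1$, so they are independent. If $x_k$ is one of them, choose $z$ in their span with $\langle z,x_k\rangle=1$ and orthogonal to the others. Then $z\perp u^*$, and for small $t>0$,

$$2\mu+t\,s^*y_k=s^*G(u^*+tz)+s^*G(u^*-tz)\le2\mu\sqrt{1+t^2|z|^2}.$$

Hence $s^*y_k\le0$, and the inequality is strict since $y_k\ne0$. This proves (H) and completes the proof of Theorem 4. ∎
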